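# Decentralized Stochastic Control with Unreliable Word-of-Mouth Communication: Long-Run Optimality and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team that controls a finite, time-invariant plant and communicates by word of mouth over delayed links that lose packets without acknowledgment. Such a team may never have common information. For losses driven by an irreducible finite Markov chain, we prove that three properties of a network are equivalent. (i) Of any two agents, one has a directed path to the other. (ii) For every plant, the memories at any single time can be replaced, at an arbitrarily small loss, by summaries whose size does not depend on the time. (iii) For every plant, the optimal average cost converges as the horizon grows. When these hold, one deterministic strategy is $\varepsilon$-optimal for all long horizons. No ergodicity of the plant is assumed.

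We then show that the memories cannot be *kept* small. Fix a strongly connected network of at least two agents, with independent losses of probability $0<p\le 1/2$, and allow $y\ge6$ observation symbols. The worst-case memory needed for asymptotically optimal control grows as a power of the horizon $T$, with an exponent $\alpha$ satisfying $\alpha/(1-\alpha)=\Theta(\log y/\log(1/p))$. If the losses are announced to all agents, $O(\log T)$ bits suffice.

## I. Introduction

Agents that control a system together often learn of each other's observations only indirectly. In the word-of-mouth model of Dave and Malikopoulos [1], each agent passes what she knows to her neighbors, who pass it on after a delay. Every memory then grows with time. The aim of [1], as of structural results in general, is to replace this memory by a statistic with a time-invariant domain, so that long horizons can be handled.

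The network in [1] is fixed, reliable and strongly connected, so all sufficiently old data are common information. That paper closes by raising the cases of systems with no common information and of networks that change with time. Both arise as soon as links lose packets. A sender does not know whether her packet arrived, and an acknowledgment can be lost too. Such communication cannot create common knowledge [2].

In this paper, we determine on which unreliable networks the long-run control problem is well posed, and we quantify the memory that its solution requires.

### A. Related Work

The common information approach [3], [4] turns a team into a partially observed Markov decision process (POMDP). Its information state is time invariant when the data outside the common information remain bounded. For two agents with nested accessible information, beliefs on beliefs remove this restriction [5]. Linear systems with unreliable uplinks have been solved using the common information that remains in that architecture [6]. These results require some data to be shared with certainty.

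For a single controller, the optimal average cost of a finite POMDP always converges [7]. Renault [8] derived such results from precompactness of the state space. Venel and Ziliotto [9] used the ergodic theorem to obtain deterministic strategies that are nearly optimal along sample paths, and finite memory is known to be nearly optimal [10]. Convergence can fail in zero-sum games with signals [11]. Our Lemma 5 combines the ideas of [8] and [9]. Comparing information structures through shared randomization and through their values follows [12], [13].

Unreliable links have also been studied in distributed synthesis, where a specification must hold in every execution [14]. For two processes, Bollig et al. [15] prove undecidability over a lossy link and relate decidability to repeated consensus in bounded time. Our criterion is expected cost, and our positive results include networks on which consensus is impossible.

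Our two counterexamples use devices from complexity theory. The first adapts the method of Feige and Shamir [16] for storing authenticated data with two isolated provers. The second compares answers to adjacent queries, as in [17].

### B. Contributions

All plants below are finite and time invariant.

1. We characterize the networks, with irreducible Markov link losses, on which the optimal average cost converges for every plant (Theorem 1). They are the networks in which one of any two agents can reach the other. They are also the networks on which memories can always be compressed, at a single time, to a bounded size. This extends the convergence results of [7], [9] to teams without common information.
2. For independent losses on strongly connected networks, we prove upper and lower bounds on memory that are both powers of the horizon (Theorems 2 and 3). For any positive loss probability and any $\alpha<1$, some plant has optimal cost zero while every controller with $T^\alpha$ bits has average cost tending to one. Thus, the finite-memory theorem of [10] fails under arbitrarily rare losses.
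3. In the same setting, announcing the losses reduces the memory to $O(\log T)$ bits (Theorem 4). The polynomial growth is therefore due to the absence of common information.

We do not use the structural results of [1].

### C. A Two-Agent System

Let two agents exchange their memories with unit delay, each packet being lost independently with probability $p$. Let $A$ be their joint history up to time $t-\ell$. Let $\Omega$ contain the current state and the data of the last $\ell$ steps. The size of $\Omega$ does not depend on $t$.

With probability at least $1-2p^\ell$, both agents know $A$ at time $t$. Each can then compute the same rounded version $\Pi$ of $\mathbb P(\Omega\mid A)$ and discard $A$. Using a table agreed on beforehand, both replace $A$ by the same fictitious history with rounded belief $\Pi$, and carry on as if it had occurred. The loss is at most $2p^\ell$ plus the rounding error. Neither agent needs to know that the other succeeded.

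One such replacement is enough to prove convergence of the average cost. To keep the memory small, however, the agents must repeat it, and the risks accumulate. We show that this accumulation is unavoidable.

### D. Organization

Section II gives the model. Section III constructs the summaries. Section IV characterizes long-run optimality. Section V bounds the memory and compares the result with the common information approach. Section VI concludes, and the longer proofs are in the appendices.

## II. Problem Formulation

### A. Network Description

The agents $\mathcal K=\{1,\dots,K\}$ are the nodes of a directed graph with link set $\mathcal E$. A link $(j,k)$ has an integer delay $1\le\delta^{[j,k]}\le D$. A *link process* $Q_t$ takes values in a finite set $\mathcal Q$. It determines the set $E(Q_t)\subseteq\mathcal E$ of links that deliver at time $t$. Packets due at time $t$ on the other links are lost.

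We say that the network has *independent losses* if each link fails at each time independently with probability $p\in(0,1)$. In that case $|\mathcal Q|=2^{|\mathcal E|}$.

**Definition 1.** The network is *unilateral* if, for every two agents, there is a directed path from at least one of them to the other.

The strongly connected components of a unilateral network are totally ordered. Hence, there are *levels* $i(k)\in\{1,\dots,r\}$ such that $j$ reaches $k$ if and only if $i(j)\le i(k)$. A strongly connected network has $r=1$.

### B. System Description

A *plant* evolves and is observed according to
$$X_{t+1}=f(X_t,U_t^{1:K},W_t),\qquad Y_t^k=h^k(X_t,V_t^k).$$
The cost at time $t$ is $C_t=c(X_t,U_t^{1:K})\in[0,1]$. All variables take finitely many values. We write $\mathcal X$ for the state space and $y$ for a bound on the number of values of each $Y^k_t$.

### C. Assumptions

**Assumption 1.** The link process is an irreducible, time-homogeneous Markov chain. Every link belongs to $E(q)$ for some $q\in\mathcal Q$.

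This covers reliable links, independent losses, bursts of correlated losses, and periodic schedules. A link that never delivers is simply deleted from $\mathcal E$.

**Assumption 2.** The initial state, the disturbances, the measurement noises and the link process are mutually independent. The laws of $W_t$ and $V_t^k$ do not depend on $t$. The model is known to all agents.

Both assumptions are in force throughout.

### D. Information Structure of the System

**Definition 2.** The *memory* of agent $k$ is
$$M_t^k=\Big(Y_t^k,\ M_{t-1}^k,\ \big((j,M^j_{t-\delta^{[j,k]}}):(j,k)\in E(Q_t)\big)\Big),\tag{1}$$
where memories at negative times are blank.

An agent thus sees which packets she receives. She learns the fate of her own packets only by word of mouth.

A strategy $\boldsymbol g$ selects $U_t^k=g_t^k(M_t^k)$. Past actions need not appear in (1), since they can be recomputed from the memories. With reliable links, (1) is the information structure of [1].

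**Problem 1.** Minimize $\mathcal J_T(\boldsymbol g)=\mathbb E^{\boldsymbol g}\big[\sum_{t<T}C_t\big]$.

We denote the minimum by $\mathcal J_T^*$, and we set
$$v=\inf_{\boldsymbol g}\ \mathbb E^{\boldsymbol g}\Big[\limsup_{T\to\infty}\frac1T\sum_{t<T}C_t\Big].$$
The total variation distance is $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$.

## III. Compression of Memories

### A. Situations

The future depends on the current memories and on those still in transit. We keep both in *registers* indexed by $k\in\mathcal K$ and $0\le d<D$.

**Definition 3.** A *situation* $z$ is a finitely supported joint law of a plant state, a link state and register contents $I^{[k,d]}$. It is *reachable* if it is the law of $(X_t,Q_t,(M^k_{t-d})_{k,d})$ for some time and some strategy.

The system can be restarted from any situation. We reset the clock to zero, put $M^k_{-d}=I^{[k,d]}$, and apply (1) for $t\ge1$.

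A *criterion* is a function $\Phi$, with values in $[0,1]$, of finitely many costs $C_0,C_1,\dots$. Let $J_\Phi(z)$ be the minimum of $\mathbb E[\Phi]$ for the system restarted from $z$.

**Lemma 1.** For every criterion $\Phi$:

1. $|J_\Phi(z)-J_\Phi(z')|\le\|z-z'\|$.
2. Let $z'$ be obtained from $z$ by applying a separate map to each register. The maps may depend on a shared, finite-valued random variable $\omega$ independent of everything else. Then $J_\Phi(z)\le J_\Phi(z')$.

*Proof.* For a fixed strategy, $\mathbb E[\Phi]$ is the integral against $z$ of a function with values in $[0,1]$. This gives the first claim.

For the second, fix $\omega$. An agent can apply the maps to all initial register contents that occur in her memory, and then follow an optimal strategy for $z'$. The average cost over $\omega$ is $J_\Phi(z')$, so some value of $\omega$ does at least as well. ∎

**Definition 4.** An *$(N,\varepsilon)$-summary* of $z$ is a situation $\hat z$, obtained by applying to each register a deterministic map into $\{1,\dots,N\}$, such that
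$$J_\Phi(\hat z)\le J_\Phi(z)+\varepsilon\quad\text{for every criterion }\Phi.$$
A plant is *compressible* on a network if, for every $\varepsilon>0$, there is an $N$ such that every reachable situation has an $(N,\varepsilon)$-summary.

The maps may depend on the time and on the earlier control laws, but $N$ may not.

### B. Accessible Information

Let the network be unilateral, and start from any situation. Fix an integer $w\ge1$, and put
$$\ell=K(D+w),\qquad s=t-\ell,$$
where $t\ge\ell+D$. Define
$$A^i=(M_s^j:i(j)\le i),\qquad \Omega=(X_t,Q_{s+1:t},Y^{1:K}_{s+1:t}).$$
The variables $A^1,\dots,A^r$ are nested, like the accessible information of [1]. Here, however, they are accessible only with high probability. The variable $\Omega$ takes at most
$$n=|\mathcal X|\,(|\mathcal Q|\,y^K)^{\ell}\tag{2}$$
values.

Expand $M^k_{t-d}$ by (1), and replace every memory $M^j_u$ with $u\le s$ by the placeholder $(j,u)$. Call the result $L^{[k,d]}$. It is a function of $M^k_{t-d}$, and also a function of $\Omega$.

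Each placeholder has $i(j)\le i(k)$ and $0\le u\le s$, so the memory it stands for is contained in $A^{i(k)}$. Filling in the placeholders gives
$$M^k_{t-d}=\operatorname{fill}\big(L^{[k,d]},A^{i(k)}\big).\tag{3}$$

**Lemma 2.** There is an event $F$, determined by $Q_{s+1:t}$, on which $M^k_{t-d}$ contains $A^{i(k)}$ for every register $(k,d)$. Its probability is at least $1-\eta(w)$, where $\eta$ depends only on the network and $\eta(w)\to0$ as $w\to\infty$. For independent losses, one can take $\eta(w)=K|\mathcal E|p^w$.

*Proof.* Divide $(s,t]$ into $K$ intervals of length $D+w$. Let $F$ be the event that every link delivers during the last $w$ steps of each of the first $K-1$ intervals.

On $F$, whatever an agent knows at the start of one of these intervals is known to her out-neighbors at its end. Shortest paths have at most $K-1$ links. Hence, agent $k$ knows $A^{i(k)}$ by time $t-D-w$.

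The probability that a given link is silent for $w$ steps tends to zero, uniformly over the initial link state, by Assumption 1. A union bound completes the proof. ∎

### C. Construction of Summaries

The next lemma regenerates nested information from rounded beliefs on beliefs. The exact two-level version of these beliefs appears in [5].

**Lemma 3.** Let $A^1,\dots,A^r,\Omega$ be finite-valued, with $A^{i-1}$ a function of $A^i$, and let $\Omega$ take at most $n$ values. For every $\theta>0$, there exist:

- functions $\Pi^i$ of $A^i$, whose numbers of values are bounded in terms of $n,r,\theta$ only;
- a finite-valued $\omega$ independent of $(A^{1:r},\Omega)$;
- functions $\tilde A^i$ of $(\Pi^1,\dots,\Pi^i,\omega)$, with values in the range of $A^i$,

such that
$$\big\|\operatorname{Law}(\tilde A^{1:r},\Omega)-\operatorname{Law}(A^{1:r},\Omega)\big\|\le r\theta .$$
If $r=1$, then $\Pi^1$ takes at most $(1+n/\theta)^n$ values.

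*Proof.* See Appendix A. ∎

**Lemma 4.** On a unilateral network, let $z$ be reached from any situation after $t\ge\ell+D$ steps of any strategy. Then $z$ has an $(N,\ r\theta+\eta(w))$-summary, where $N$ depends only on $n,r,\theta$. If $r=1$, one can take
$$N\le n\big(1+(1+n/\theta)^n\big).\tag{4}$$

*Proof.* Apply Lemma 3 to the variables of Section III-B. If $M^k_{t-d}$ contains $A^{i(k)}$, replace it by
$$\big(L^{[k,d]},\Pi^1,\dots,\Pi^{i(k)}\big).$$
Otherwise, replace it by $(L^{[k,d]},\bot)$. This is a function of the register alone, and it has the stated number of values. Let $\hat z$ be the resulting situation.

Using $\omega$, turn each register of the first kind into $\operatorname{fill}(L^{[k,d]},\tilde A^{i(k)})$, and make the others blank. Call this situation $z'$. By Lemma 1, $J_\Phi(\hat z)\le J_\Phi(z')$.

If this filling were performed in every register, the resulting law would be within $r\theta$ of $z$, by (3) and Lemma 3. On $F$, it is performed in every register. Therefore, $\|z'-z\|\le r\theta+\eta(w)$, and Lemma 1 gives the claim. ∎

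## IV. Results

### A. Long-Run Optimality

We first show that a single compression suffices to control the entire long-run behavior.

**Lemma 5.** If a plant is compressible, then $\mathcal J_T^*/T\to v$.

*Proof.* Fatou's lemma gives $\limsup_T\mathcal J_T^*/T\le v$. Put $\underline v=\liminf_T\mathcal J_T^*/T$, and fix $\varepsilon>0$. We show in three steps that $v\le\underline v+3\varepsilon$.

*Step 1.* Choose $T_i\to\infty$ with $\mathcal J^*_{T_i}/T_i\to\underline v$. Take optimal strategies for these horizons and extend them arbitrarily. Let $\mu_i$ be the law of $(C_\tau,C_{\tau+1},\dots)$ under the $i$th strategy, where $\tau$ is independent and uniform on $\{0,\dots,T_i-1\}$.

The costs take finitely many values, so a subsequence of $\mu_i$ converges weakly to a law $\mu$. The distance from $\mu_i$ to its shift is at most $1/T_i$. Hence, $\mu$ is stationary, and its mean cost is $\underline v$.

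For $m\ge m_0$, consider the criterion
$$\Phi_m=\max_{m_0\le j\le m}\ \frac1j\sum_{t<j}C_t .$$
By Birkhoff's theorem and bounded convergence, we can fix $m_0$ so that $\mathbb E_\mu[\sup_m\Phi_m]<\underline v+\varepsilon$.

Each $\Phi_m$ is continuous. Thus, for each $m$, some $i$ satisfies $\mathbb E_{\mu_i}[\Phi_m]<\underline v+\varepsilon$. Fixing the best value of $\tau$ gives a reachable situation $z_m$ with
$$J_{\Phi_m}(z_m)<\underline v+\varepsilon .$$

*Step 2.* Take $(N,\varepsilon)$-summaries $\hat z_m$ with a common $N$. They lie in one finite-dimensional simplex. Hence, there is an index $m_*$ such that $\|\hat z_m-\hat z_{m_*}\|\le\varepsilon$ for infinitely many $m$. For these $m$, Lemma 1 gives
$$J_{\Phi_m}(z_{m_*})\le J_{\Phi_m}(\hat z_{m_*})\le J_{\Phi_m}(\hat z_m)+\varepsilon\le\underline v+3\varepsilon .$$
Since $\Phi_m$ increases with $m$, the bound holds for every $m\ge m_0$.

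*Step 3.* The strategies from $z_{m_*}$ form a product of finite sets, which is compact. Those with $\mathbb E[\Phi_m]\le\underline v+3\varepsilon$ form nonempty closed sets that decrease with $m$. Some strategy belongs to all of them. By monotone convergence, it satisfies $\mathbb E[\sup_m\Phi_m]\le\underline v+3\varepsilon$.

Precede it by the finitely many control laws that reach $z_{m_*}$. This initial segment does not affect the limit superior of the average cost. Hence, $v\le\underline v+3\varepsilon$. ∎

### B. Characterization of Networks

If two agents never hear from each other, a finite plant can use them as an unbounded store that neither can safely alter. It can then follow a schedule with increasingly long phases.

**Lemma 6.** If the network is not unilateral, then for every $\varepsilon>0$ there is a plant with
$$\liminf_T\mathcal J^*_T/T\le\varepsilon,\qquad \limsup_T\mathcal J^*_T/T\ge1-\varepsilon .$$

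*Proof.* See Appendix B. ∎

**Theorem 1.** Under Assumptions 1 and 2, the following properties of a network are equivalent.

- (a) The network is unilateral.
- (b) Every plant is compressible.
- (c) For every plant, $\mathcal J_T^*/T\to v$.
- (d) For every plant, $\mathcal J_T^*/T$ converges.

When they hold, for every plant and every $\varepsilon>0$ there is a deterministic strategy $\boldsymbol g$ with $\mathcal J_T(\boldsymbol g)\le\mathcal J_T^*+\varepsilon T$ for all sufficiently large $T$.

*Proof.* Assume (a), and choose $w,\theta$ with $r\theta+\eta(w)\le\varepsilon$. Lemma 4 covers all times $t\ge\ell+D$. At earlier times, the memories already take a bounded number of values. This proves (b).

Lemma 5 shows that (b) implies (c), and (c) clearly implies (d). Lemma 6 shows that (d) implies (a).

For the last claim, choose $\boldsymbol g$ within $\varepsilon/2$ of the infimum defining $v$, and apply Fatou's lemma and (c). ∎

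**Remark 1.** The delays and the loss probabilities affect $v$, but they play no part in the characterization.

**Remark 2.** On a unilateral network, the minimum of $(1-\beta)\mathbb E[\sum_t\beta^tC_t]$ also tends to $v$ as $\beta\uparrow1$. For the lower bound, use a geometric $\tau$ in the proof of Lemma 5. The upper bound holds because the limit superior of Abel means is at most that of Cesàro means.

## V. Memory of Nearly Optimal Strategies

In this section, the network has independent losses and $K\ge2$.

**Definition 5.** A *controller with $m$ bits* gives each agent a state $S_t^k$ with at most $2^m$ values. She computes it from $S^k_{t-1}$, $Y^k_t$ and the packets delivered to her. Her action and outgoing packets are functions of $S^k_t$. All these functions may depend on $t$ and on the horizon.

The *memory exponent* of a plant is the infimum of those $\alpha\ge0$ for which controllers with $T^\alpha$ bits achieve cost $\mathcal J_T^*+o(T)$. Storing the whole history takes $O(T)$ bits.

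### A. Upper and Lower Bounds

**Theorem 2.** Let the network be strongly connected, with independent losses, and put
$$\Lambda=\frac{K\log(2^{|\mathcal E|}y^K)}{\log(1/p)} .$$
For every plant with at most $y$ observation symbols per agent, controllers with $O(T^{\Lambda/(1+\Lambda)}\log T)$ bits achieve cost $\mathcal J^*_T+O(T/\log T)$. The implied constants depend on the plant and the network.

*Proof.* Set
$$\lambda=\frac1{1+\Lambda},\quad \theta=T^{-\lambda},\quad w=\Big\lceil\frac{\lambda\log T}{\log(1/p)}\Big\rceil,\quad P=\lceil T^{1-\lambda}\log T\rceil .$$
Then $\eta(w)=O(T^{-\lambda})$. By (2) and (4), $n=O(T^{\lambda\Lambda})$ and $\log N=O(T^{\lambda\Lambda}\log T)$. For large $T$, we also have $P\ge\ell+D$.

Follow an optimal strategy for $P$ steps, and then apply Lemma 4. From the summary, follow an optimal strategy for the remaining horizon for another $P$ steps, and repeat. A packet in transit at a compression time is compressed by its receiver on arrival.

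Use the remaining cost divided by $T$ as the criterion. Each compression raises its optimal value by $O(T^{-\lambda})$. There are at most $T/P$ compressions, so the average cost rises by $O(1/\log T)$.

Between compressions, every memory is a function of $KD$ summaries and of the links and observations of at most $P$ steps. It therefore takes $O(\log N+P)$ bits. Finally, $\lambda\Lambda=1-\lambda=\Lambda/(1+\Lambda)$. ∎

For the lower bound, we use a plant that tosses a coin at each step and asks two agents about earlier tosses. The plant cannot remember those tosses, and it checks little more than the consistency of adjacent answers. Unacknowledged losses nevertheless force the agents to remember them.

**Theorem 3.** Consider any network with $K\ge2$ and independent losses. For an integer $b\ge2$, put
$$\Lambda'=\frac{\log b}{\log(16/p^{|\mathcal E|})} .$$
There is a plant with at most $2(b+1)$ observation symbols per agent such that:

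1. $\mathcal J^*_T=0$ for every $T$.
2. For every $0<\alpha<\Lambda'/(1+\Lambda')$, the minimum of $\mathcal J_T/T$ over controllers with $T^\alpha$ bits tends to $1$.

The second claim holds even if only agent $1$ has restricted memory.

*Proof.* See Appendix C. ∎

**Corollary 1.** On a strongly connected network with $K\ge2$ and independent losses, let $\alpha^*$ be the supremum of the memory exponents of plants with at most $y$ observation symbols per agent. If $y\ge6$ and $0<p\le1/2$, then
$$\frac{1}{3(4+|\mathcal E|)}\cdot\frac{\log y}{\log(1/p)}\ \le\ \frac{\alpha^*}{1-\alpha^*}\ \le\ K(K+|\mathcal E|)\cdot\frac{\log y}{\log(1/p)} .$$

*Proof.* Take $b=\lfloor y/2\rfloor-1\ge y^{1/3}$. Theorems 2 and 3 give $\Lambda'\le\alpha^*/(1-\alpha^*)\le\Lambda$. Now use $16\le p^{-4}$ and $2\le y$. ∎

### B. Comparison with the Common Information Approach

Suppose that $E(Q_t)$ is announced to every agent at time $t$. Outages remain as long and as frequent as before. The difference is that successful exchanges now create common information.

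**Theorem 4.** Let the network be strongly connected, with independent losses that are announced to all agents. For every plant, controllers with $O(\log T)$ bits come within $o(1)$ of the optimal total cost for this information structure.

*Proof.* See Appendix D. ∎

For the plant of Theorem 3, the optimal cost is zero with or without announcements. On a strongly connected network, the memory needed to approach it is at most logarithmic with them and at least polynomial without them.

## VI. Discussion and Concluding Remarks

Common information is not needed for a well-posed long-run problem. The exact requirement is that, of any two agents, one eventually hears from the other. Common information does matter for implementation, since without it nearly optimal agents may have to remember a polynomially long stretch of the past.

### A. Aspects of Computation and Implementation

Our results concern the domains of control laws, not the time needed to compute them. The bound on $N$ in Lemma 4 gains an exponential with each level of the network, and Theorem 1 gives no rate of convergence.

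Theorem 3 limits every structural result for independent unacknowledged losses. A statistic of fixed dimension, stored with $T^{o(1)}$ digits, cannot be nearly optimal for all plants.

### B. Future Research Directions

The constants in Corollary 1 do not match, so the dependence of $\alpha^*$ on the graph remains open. We have also not determined the memory needed on unilateral networks with several levels.

## Appendix A: Proof of Lemma 3

Put $\Pi^{r+1}=\Omega$, and write $\Pi^{>i}=(\Pi^{i+1},\dots,\Pi^{r+1})$. We define $\Pi^i$ for $i=r,\dots,1$. Suppose that $\Pi^{>i}$ takes values in a set of size $n_i$, and let
$$\Pi^i=\Big\lfloor\frac{n_i}{\theta}\,\mathbb P(\Pi^{>i}=\cdot\mid A^i)\Big\rfloor ,$$
with rounding in each coordinate. This variable takes at most $(1+n_i/\theta)^{n_i}$ values. The distributions with a given rounding form a convex set of diameter at most $\theta$.

Let $A^0$ and $\tilde A^0$ be constant. The pair $(A^{i-1},\Pi^i)$ is a function of $A^i$. Hence, $\mathbb P(\Pi^{>i}\mid A^{i-1},\Pi^i)$ is a mixture of distributions with rounding $\Pi^i$, and
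$$\big\|\mathbb P(\Pi^{>i}\mid A^i)-\mathbb P(\Pi^{>i}\mid A^{i-1},\Pi^i)\big\|\le\theta.\tag{5}$$

Let $\omega$ be a table holding, for each $(i,a,\pi)$, an independent sample from $\mathbb P(A^i\mid A^{i-1}=a,\Pi^i=\pi)$. For conditions of probability zero, use any value of $A^i$. Define $\tilde A^i$ as the entry at $(i,\tilde A^{i-1},\Pi^i)$. Put
$$e_i=\big\|\operatorname{Law}(\tilde A^{1:i},\Pi^{>i})-\operatorname{Law}(A^{1:i},\Pi^{>i})\big\|,\qquad e_0=0 .$$

Let $\bar A^i$ be the entry at $(i,A^{i-1},\Pi^i)$. The variables $\tilde A^i$ and $\bar A^i$ are produced by the same stochastic kernel. Therefore, the laws of $(\tilde A^{1:i},\Pi^{>i})$ and $(A^{1:i-1},\bar A^i,\Pi^{>i})$ are within $e_{i-1}$.

The tuple $(A^{1:i-1},\bar A^i)$ has the law of $A^{1:i}$, and it determines $\Pi^i$. Given this tuple, $\Pi^{>i}$ has law $\mathbb P(\Pi^{>i}\mid A^{i-1},\Pi^i)$. By (5), $e_i\le e_{i-1}+\theta$. Thus, $e_r\le r\theta$. ∎

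## Appendix B: Proof of Lemma 6

Index the agents so that neither of agents $1$ and $2$ reaches the other. All other agents have constant observations and a single action. Fix an integer $b\ge2$ and a prime $q$. The authentication below is adapted from [16].

*Step 1: The plant.* The initial state contains independent uniform secrets $\kappa_1,\kappa_2,r_0\in\mathbb F_q$. At each time $t\ge1$, the plant draws a fresh uniform $r_t\in\mathbb F_q$ and forms the *record*
$$(m_t,r_t,s_t),\qquad s_t=\kappa_1m_t+\kappa_2r_t+r_{t-1}.$$
It shows this record only to its *owner*, who is agent $1$ for odd $t$ and agent $2$ for even $t$. Nothing else is observed.

At time $bu-1$, for each $u\ge1$, the plant reads the action $(m',r',s')\in\{0,1\}\times\mathbb F_q^2$ of the owner of record $u$. It checks that
$$s'=\kappa_1m'+\kappa_2r'+\hat r,\tag{6}$$
where $\hat r$ is the second entry of the previously read action, and initially $\hat r=r_0$. A failed check raises a permanent alarm.

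The plant then sets $m_{bu}=m'$. It also sets $m_1=1$, and $m_t=0$ at all remaining times. The cost is $1$ after an alarm. Otherwise, it is the parity of $m_1+\dots+m_t$.

This plant is finite and time invariant. It stores $\kappa_1,\kappa_2$, the current record, $\hat r$, the time modulo $2b$, the parity, the alarm, and a flag for the initial step.

*Step 2: Faithful play.* Suppose that every record is returned unchanged. Then no alarm occurs, and $m_t=1$ exactly at the powers of $b$. The resulting cost $\bar c_t$ equals $1$ on $[b^j,b^{j+1})$ for even $j$, and $0$ for odd $j$. Its average over $t<b^{j+1}$ is at least $1-1/b$ for even $j$, and at most $1/b$ for odd $j$.

*Step 3: Arbitrary play.* Fix a strategy. Generate *reference records* with the faithful values of $m_t$, regardless of the actions, and feed them to the control laws.

For fixed $\kappa=(\kappa_1,\kappa_2)$, the map $(r_{t-1},r_t)\mapsto(r_t,s_t)$ is a bijection. The records of one owner use disjoint pairs $(r_{t-1},r_t)$. Her whole sequence of reference records is therefore independent of $\kappa$. Her memory depends only on these records and on the link process, so it too is independent of $\kappa$.

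For each owner, consider the first of her records that she returns incorrectly, if there is one. Its error $(\Delta m,\Delta r,\Delta s)\ne0$ is determined by her records and the link process. Hence, the probability that such a record exists and satisfies
$$\Delta s=\kappa_1\Delta m+\kappa_2\Delta r\tag{7}$$
is at most $1/q$.

The actual run agrees with the reference run until the first incorrect return by either owner. At that moment $\hat r$ is correct, so (6) is equivalent to (7). Thus, with probability at least $1-2/q$, either all returns are correct or the first incorrect one raises the alarm. In both cases, $C_t\ge\bar c_t$ for all $t$. Together with Step 2, this gives
$$(1-2/q)\sum_{t<T}\bar c_t\ \le\ \mathcal J^*_T\ \le\ \sum_{t<T}\bar c_t .$$
Taking $b$ and $q$ large completes the proof. ∎

## Appendix C: Proof of Theorem 3

*Step 1: The plant.* Only agents $1$ and $2$ have nontrivial observations and actions. At time $t$, both see a fresh fair coin $\xi_t$. We put $\xi_t=0$ for $t<0$.

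Each of them also sees a private symbol in $\{\star,0,\dots,b-1\}$. For each agent and time, the plant independently selects one of four equally likely options:

- the symbol $\star$;
- a fresh uniform digit;
- the other agent's previous symbol;
- the other agent's previous symbol plus one modulo $b$, where $\star+1=\star$.

The symbols before time zero are $0$.

Suppose that an agent sees $\star$ at time $t$, followed by $\ell\ge1$ digits spelling $x$ in base $b$, least significant digit first. We say that she *receives the query* $(t,\ell,x)$. Her binary action at time $t+\ell$ is her answer. A *violation* occurs in either of two cases:

- (V1) an answer to $(t,\ell,0)$ differs from $\xi_{t-1}$;
- (V2) one agent's answer to $(t,\ell,x)$ differs from the other's answer to $(t+1,\ell,x+1)$.

Let $\tau$ be the time of the first violation. The cost is $0$ up to time $\tau$ and $1$ afterwards.

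Both conditions can be monitored by a finite plant. For (V1), it stores the coin preceding each agent's last $\star$, and whether all digits since then were zero. For (V2), it delays one agent's symbols and actions by one step, and compares them with the other's using a carry bit.

The strategy that answers $(t,\ell,x)$ by $\xi_{t-1-x}$ never causes a violation. Hence, $\mathcal J_T^*=0$.

*Step 2: Defects.* Fix a controller in which agent $1$ has $m$ bits, and extend it arbitrarily beyond the horizon. Fix $\ell$, and put
$$N=b^\ell,\qquad\rho=p^{|\mathcal E|}/16,\qquad\gamma=\rho^{\ell+1}/N .$$

For $t\ge1$ and $0\le x<N$, let $G^k_t(x)$ be the answer that agent $k$ *would* give, starting from her actual state $S^k_{t-1}$, if during $[t,t+\ell]$ she received the query $(t,\ell,x)$, the actual coins, and no packets. It is a function of $S^k_{t-1}$ and $\xi_{t:t+\ell}$.

A *defect* at time $t$ is an occurrence of one of the following events:
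$$\{\tau\ge t,\ G_t^j(0)\ne\xi_{t-1}\},\tag{8}$$
$$\{\tau\ge t,\ G^j_t(x)\ne G^k_{t+1}(x+1)\},\tag{9}$$
where $\{j,k\}=\{1,2\}$ and $0\le x\le N-2$.

*Step 3: Defects are rare.* By the *local randomness* of an agent at a given time, we mean her option, her fresh digit, and the states of her incoming links. Event (9) is determined by:

- all randomness before time $t$;
- the local randomness of agent $k$ at time $t$;
- the coins.

This is where we use the absence of acknowledgments. The state $S^k_t$ does not depend on what agent $j$ receives at time $t$.

Now prescribe the local randomness of agent $j$ during $[t,t+\ell]$ and of agent $k$ during $[t+1,t+\ell+1]$ as follows. All their incoming links fail. Agent $j$ gets $\star$ and then fresh digits spelling $x$. Agent $k$ gets $\star$ and then copies or increments those digits so as to spell $x+1$.

This event has probability at least $\gamma$ and is independent of (9). If both events occur, then so does (V2). Therefore,
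$$\gamma\,\mathbb P\big(\text{event (9)}\big)\le\mathbb P\big(t\le\tau\le t+\ell+1,\ j\text{ receives }(t,\ell,x)\big).$$

For fixed $j$ and $t$, the events on the right are disjoint in $x$. Each value of $\tau$ is counted for at most $\ell+2$ values of $t$. Hence, the expected number of defects (9) is at most $2(\ell+2)/\gamma$.

The same argument, prescribing only the randomness of agent $j$, applies to (8). Thus,
$$\mathbb E[\text{number of defects}]\le4(\ell+2)/\gamma.\tag{10}$$

*Step 4: Decoding the coins.* Let $T'\ge N$ and $R=\lfloor T'/N\rfloor$. For $i=1,\dots,R$, put
$$Z_i=\#\{0\le x<N:\ G^1_{iN}(x)\ne\xi_{iN-1-x}\}.$$

Suppose that $\tau\ge T'$ and that $x$ is counted in $Z_i$. Follow the pairs
$$(iN,x),\ (iN-1,x-1),\ \dots,\ (iN-x,0),$$
alternating between the two agents. Either two consecutive answers differ, or the last differs from $\xi_{iN-1-x}$. In both cases we find a defect. Different pairs $(i,x)$ refer to different coins and so give different defects.

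By (10) and Markov's inequality, some deterministic index $i$ therefore satisfies
$$\mathbb P(\tau\ge T',\ Z_i>N/4)\le\frac{16(\ell+2)}{\gamma RN}=\frac{16(\ell+2)}{R\rho^{\ell+1}} .$$

Next, condition on $\xi_{iN:iN+\ell}$. Each of the at most $2^m$ possible values of $S^1_{iN-1}$ gives a fixed list of guesses for the preceding $N$ coins. By Hoeffding's inequality, a fixed list has at most $N/4$ errors with probability at most $e^{-N/8}$. A union bound gives
$$\mathbb P(\tau\ge T')\le2^me^{-N/8}+\frac{16(\ell+2)}{R\rho^{\ell+1}}.\tag{11}$$

*Step 5: Choice of parameters.* Choose $\alpha'$ with
$$\alpha<\alpha'<\frac{\log b}{\log(b/\rho)}=\frac{\Lambda'}{1+\Lambda'} .$$
Take $\ell=\lfloor\alpha'\log_bT\rfloor$ and $T'=\lfloor T/\log T\rfloor$. Then $N=\Theta(T^{\alpha'})$, and $N\rho^{-\ell}\le T^{1-\zeta}$ for some $\zeta>0$.

If $m\le T^\alpha$, both terms in (11) tend to zero, uniformly over controllers. With probability tending to one, the cost is then $1$ from time $T'=o(T)$ onwards. ∎

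## Appendix D: Proof of Theorem 4

Use the notation of Section III-B with $w=1$ and $r=1$. Call a positive multiple $t$ of $\ell+D$ a *checkpoint* if all links delivered throughout $(t-\ell,t]$. All agents recognize the checkpoints, and the event $F$ holds at each of them.

Condition on $t$ being a checkpoint and on the value of $A^1$. By (3), each register is then equivalent to $L^{[k,d]}$. The remaining problem depends only on the conditional law $\pi$ of $\Omega$, which lies in a simplex of fixed dimension. Let $H_t(\pi)$ be its optimal total cost.

The cost of a fixed continuation strategy is linear in $\pi$, with coefficients in $[0,T]$. Hence, both this cost and $H_t$ are $T$-Lipschitz in total variation.

Choose a $T^{-3}$-net of the simplex whose points can be indexed with $O(\log T)$ bits. The controller begins with an optimal strategy. At each checkpoint, it does the following:

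1. It replaces $\pi$ by a nearest point $\hat\pi$ of the net.
2. It discards $A^1$, keeping only $L^{[k,d]}$ in each register.
3. It follows an optimal strategy for $H_t(\hat\pi)$ until the next checkpoint $t'$.
4. It computes the next law $\pi'$ as though $\hat\pi$ were exact.

All agents obtain the same $\pi'$. Conditional on the next checkpoint and its accessible information, the tail of the strategy in item 3 is feasible for the problem $(t',\pi')$. Therefore,
$$\mathbb E_{\hat\pi}\Big[\sum_{t\le u<t'}C_u+H_{t'}(\pi')\Big]\le H_t(\hat\pi),$$
where $t'=T$ and $H_T=0$ if no checkpoint remains.

By the two Lipschitz bounds and backward induction, each rounding adds at most $2T\cdot T^{-3}$ to the cost. The total loss is at most $2/T$.

Each multiple of $\ell+D$ is a checkpoint independently, with a fixed positive probability. Thus, for a suitable constant $c_0$, a stretch of more than $c_0\log T$ steps without a checkpoint occurs before time $T$ with probability at most $T^{-2}$. In that event, let the agents act arbitrarily. This adds at most $1/T$ to the expected cost.

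Otherwise, each agent stores only $\hat\pi$, the time of the last checkpoint, and the data of $O(\log T)$ steps. ∎

## References

[1] A. Dave and A. A. Malikopoulos, "The prescription approach to decentralized stochastic control with word-of-mouth communication," arXiv:1907.12125, 2019.

[2] J. Y. Halpern and Y. Moses, "Knowledge and common knowledge in a distributed environment," *J. ACM*, vol. 37, no. 3, 1990.

[3] A. Nayyar, A. Mahajan, and D. Teneketzis, "Optimal control strategies in delayed sharing information structures," *IEEE Trans. Autom. Control*, vol. 56, no. 7, 2011.

[4] A. Nayyar, A. Mahajan, and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Autom. Control*, vol. 58, no. 7, 2013.

[5] A. Dave, N. Venkatesh, and A. A. Malikopoulos, "Decentralized control of two agents with nested accessible information," arXiv:2109.11648, 2021.

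[6] Y. Ouyang, S. M. Asghari, and A. Nayyar, "Optimal infinite horizon decentralized networked controllers with unreliable communication," arXiv:1806.06497, 2018.

[7] D. Rosenberg, E. Solan, and N. Vieille, "Blackwell optimality in Markov decision processes with partial observation," *Ann. Statist.*, vol. 30, no. 4, 2002.

[8] J. Renault, "Uniform value in dynamic programming," *J. Eur. Math. Soc.*, vol. 13, no. 2, 2011.

[9] X. Venel and B. Ziliotto, "Strong uniform value in gambling houses and partially observable Markov decision processes," *SIAM J. Control Optim.*, vol. 54, no. 4, 2016.

[10] K. Chatterjee, R. Saona, and B. Ziliotto, "Finite-memory strategies in POMDPs with long-run average objectives," *Math. Oper. Res.*, vol. 47, no. 1, 2022.

[11] B. Ziliotto, "Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$," *Ann. Probab.*, vol. 44, no. 2, 2016.

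[12] E. Lehrer, D. Rosenberg, and E. Shmaya, "Signaling and mediation in games with common interests," *Games Econ. Behav.*, vol. 68, no. 2, 2010.

[13] F. Gensbittel, M. Pęski, and J. Renault, "Value-based distance between information structures," *Theoretical Economics*, vol. 17, no. 3, 2022.

[14] B. Bérard, B. Bollig, P. Bouyer, M. Függer, and N. Sznajder, "Synthesis in presence of dynamic links," arXiv:2002.07545, 2020.

[15] B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak, and N. Sznajder, "Distributed LTL synthesis under arbitrary message adversaries," arXiv:2611.04561, 2026.

[16] U. Feige and A. Shamir, "Multi-oracle interactive protocols with constant space verifiers," *J. Comput. Syst. Sci.*, vol. 44, no. 2, 1992.

[17] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Math. Oper. Res.*, vol. 27, no. 4, 2002.
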